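# A Short Proof that Coherence Implies Transfer in Label Ranking under Ambiguous Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the transfer theorem of Bordes, Usunier and Weston (2010). The theorem says that, under a condition called coherence, a scoring function that is nearly optimal for ambiguous labels is also nearly optimal for the hidden true labels. We prove both of its parts by one exchange argument, which compares an arbitrary scoring function with a single reference ranking. No preliminary characterization of optimal rankings is needed. The argument gives the best possible constant, and we make explicit a convention on ties without which the statement fails.

## 1. Introduction

Cheaply collected training data often pair each input with several candidate labels and do not say which ones are right. A sports commentary, for example, can be paired with all the events that took place just before it. Bordes et al. (2010) proposed to learn from such data by ranking the candidates above randomly drawn labels. Their main result, Theorem 3 of the extended version of their paper, supports this method: under coherence, the excess risk of the training task controls the excess risks of two target tasks.

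Their proof first solves each of the three ranking problems. It then expresses each excess risk through the disagreements with that problem's own optimal ranking, and finally matches the three sets of disagreements.

In this paper, we measure all risks from the same ranking, namely the one given by the candidate frequencies. Coherence says that reversing a pair of labels in this ranking never helps the target task, and harms it by at most a constant times the harm to the training task. Summing over pairs proves the theorem. The proof uses only elementary conditional expectations.

Section 2 defines the risks. Section 3 proves the theorem, then discusses the constant, ties and earlier work. References to statements and equations of Bordes et al. follow their extended version.

## 2. Ranking with Candidate Sets

### 2.1. Supervision

The labels are $1,\dots,m$, with $m\ge2$, and we set $P=m(m-1)$. The data form a random triple $(X,Z,Y)$, where $X$ is the observation, $Z\in\{0,1\}^m$ is the hidden *target set* and $Y\in\{0,1\}^m$ is the *candidate set*. Neither set has to contain the other. Training also uses a *negative set* $Y^-\in\{0,1\}^m$, independent of $(X,Y)$. It satisfies $\mathbb P(Y_j^-=1)=q$ for every $j$, where $q=s/m$ and $s>0$ is the size parameter.

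A *label scoring function* (LSF) is a measurable map $x\mapsto h(x)\in\mathbb R^m$. The theorem involves three of them:

$$
\begin{aligned}
\eta_i^{\rm Full}(x)&=\mathbb P(Z_i=1\mid X=x),\\
\eta_i^{\rm CSet}(x)&=\mathbb P(Z_i=1\mid Y_i=1,\,X=x),\\
\eta_i^{\rm Amb}(x)&=\mathbb P(Y_i=1\mid X=x).
\end{aligned}
$$

Any measurable versions with values in $[0,1]$ may be used. We omit the argument $X$ from functions of $X$.

### 2.2. Target and Training Risks

For $i\ne j$, let $\pi^h_{ij}$ record whether $h$ places $i$ below $j$. It equals $1$ if $h_i<h_j$ and $0$ if $h_i>h_j$. Ties are either split evenly, giving the value $1/2$, or broken by a fixed order on the labels. We fix one of these rules throughout. In both cases,

$$
0\le\pi^h_{ij}\le1,\qquad \pi^h_{ij}+\pi^h_{ji}=1 .
$$

The two target risks, for *Full Ranking* and *Candidate Set Ranking*, and the *Ambiguous Label Ranking Risk* used for training are

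$$
\begin{aligned}
\mathcal R^{\rm Full}(h)&=\frac2P\sum_{i\ne j}\mathbb E\big[Z_i(1-Z_j)\,\pi^h_{ij}\big],\\
\mathcal R^{\rm CSet}(h)&=\frac2P\sum_{i\ne j}\mathbb E\big[Y_iY_j\,Z_i(1-Z_j)\,\pi^h_{ij}\big],\\
\mathcal R^{\rm Amb}(h)&=\frac1P\sum_{i\ne j}\mathbb E\big[Y_iY_j^-\,\pi^h_{ij}\big].
\end{aligned}
$$

When ties favor the larger index, these are exactly the risks used in the proofs of Bordes et al. (their Equations 4, 7 and 10). When ties are split, the first two are exactly the target risks as they define them (their Equations 1 and 2). Section 3.2 treats their printed definition of the training loss.

Following their notation, we put $\mathcal R^{T}_{\rm bayes}=\mathcal R^{T}(\eta^{T})$ for $T\in\{{\rm Full},{\rm CSet},{\rm Amb}\}$. We do not assume that these values are minima.

## 3. Transfer by Direct Comparison

### 3.1. Coherence and Transfer

**Definition 1 (Coherence; Bordes et al., 2010)** Write $[t]_+=\max(t,0)$. We call $\eta^{\rm Amb}$ *coherent* with an LSF $\rho$, with constant $\alpha>0$, if

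$$
\alpha\,[\rho_i(x)-\rho_j(x)]_+\le[\eta^{\rm Amb}_i(x)-\eta^{\rm Amb}_j(x)]_+\qquad\text{for all }x,i,j .
$$

Read for both $(i,j)$ and $(j,i)$, this says that $\alpha(\rho_i-\rho_j)$ lies between $0$ and $\eta^{\rm Amb}_i-\eta^{\rm Amb}_j$, endpoints included.

**Theorem 1 (Coherence implies transfer)** *Let $T\in\{{\rm Full},{\rm CSet}\}$, and suppose that $\eta^{\rm Amb}$ is coherent with $\eta^T$ with constant $\alpha$. If $T={\rm CSet}$, suppose also that $Z_i$ and $Y_j$ are conditionally independent given $Y_i=1$ and $X$, for all $i\ne j$. Then every LSF $h$ satisfies*

$$
\mathcal R^{\rm Amb}(h)-\mathcal R^{\rm Amb}_{\rm bayes}\;\ge\;\beta\,\big(\mathcal R^{T}(h)-\mathcal R^{T}_{\rm bayes}\big),
\qquad\beta=\frac{\alpha q}{2}.
$$

**Proof** Write $\eta=\eta^{\rm Amb}$ and $\rho=\eta^T$. Let $W_{ij}=1$ if $T={\rm Full}$, and $W_{ij}=Y_iY_j$ if $T={\rm CSet}$. In both cases,

$$
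\mathbb E[W_{ij}Z_i\mid X]=\rho_i\,\mathbb E[W_{ij}\mid X].\tag{1}
$$

In the first case this is the definition of $\rho_i$. In the second, conditional independence makes both sides equal to $\eta_i\,\rho_i\,\mathbb P(Y_j=1\mid Y_i=1,X)$, and both vanish where $\eta_i=0$.

Compare $h$ with $\eta$ by setting $d_{ij}=\pi^h_{ij}-\pi^\eta_{ij}$. This is a function of $X$, and $d_{ji}=-d_{ij}$. Group the terms $(i,j)$ and $(j,i)$ in each risk. Since $\mathbb E[Y_iY_j^-\mid X]=q\eta_i$,

$$
\mathcal R^{\rm Amb}(h)-\mathcal R^{\rm Amb}(\eta)=\frac qP\sum_{i<j}\mathbb E\big[(\eta_i-\eta_j)\,d_{ij}\big].\tag{2}
$$

Since $Z_i(1-Z_j)-Z_j(1-Z_i)=Z_i-Z_j$, Equation 1 likewise gives

$$
\mathcal R^{T}(h)-\mathcal R^{T}(\eta)=\frac 2P\sum_{i<j}\mathbb E\big[W_{ij}(\rho_i-\rho_j)\,d_{ij}\big].\tag{3}
$$

Now $(\eta_i-\eta_j)d_{ij}\ge0$, because $\pi^\eta_{ij}$ is $0$ when $\eta_i>\eta_j$ and $1$ when $\eta_i<\eta_j$. By coherence, $\alpha W_{ij}(\rho_i-\rho_j)$ lies between $0$ and $\eta_i-\eta_j$. Hence

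$$
0\;\le\;\alpha W_{ij}(\rho_i-\rho_j)\,d_{ij}\;\le\;(\eta_i-\eta_j)\,d_{ij}.
$$

Taking expectations, summing and multiplying by $q/P$, we obtain for every $h$

$$
0\;\le\;\beta\,\big(\mathcal R^T(h)-\mathcal R^T(\eta)\big)\;\le\;\mathcal R^{\rm Amb}(h)-\mathcal R^{\rm Amb}(\eta).\tag{4}
$$

The left inequality, applied to $h=\rho$, gives $\mathcal R^T(\eta)\le\mathcal R^T_{\rm bayes}$. Substituting this into the right inequality proves the theorem. $\square$

Equation 4 also shows that $\eta^{\rm Amb}$ minimizes both $\mathcal R^T$ and $\mathcal R^{\rm Amb}$. The same proof therefore applies if the Bayes risks are defined as infima over all LSFs.

### 3.2. The Constant and the Role of Ties

One example shows that the constant cannot be improved and that ties need care. It plays no part in the proof above.

Let $X$ be constant and $m=2$. Fix $\alpha>0$ and $0<\varepsilon<\min(1,1/\alpha)$. Let $Y_1=1$ and $Z_2=0$, and let $Z_1$ and $Y_2$ be independent with means $\varepsilon$ and $1-\alpha\varepsilon$. Then

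$$
\eta^{\rm Amb}=(1,\,1-\alpha\varepsilon),\qquad \eta^{\rm Full}=\eta^{\rm CSet}=(\varepsilon,\,0),
$$

so the hypotheses of Theorem 1 hold for both tasks. With $p=\pi^h_{12}$, the definitions give

$$
\begin{aligned}
\mathcal R^{\rm Amb}(h)-\mathcal R^{\rm Amb}_{\rm bayes}&=\tfrac{\alpha q}{2}\,\varepsilon p,\\
\mathcal R^{\rm Full}(h)-\mathcal R^{\rm Full}_{\rm bayes}&=\varepsilon p,\\
\mathcal R^{\rm CSet}(h)-\mathcal R^{\rm CSet}_{\rm bayes}&=(1-\alpha\varepsilon)\,\varepsilon p.
\end{aligned}
$$

**The Constant** Take $p=1$. The bound is then an equality for Full Ranking, and the ratio of its two sides tends to $1$ for Candidate Set Ranking as $\varepsilon\to0$. Thus $\alpha q/2$ is the best constant depending only on $\alpha$ and $q$, for either task. Bordes et al. state their theorem with an unspecified positive constant. The value $\alpha m/(2s)$ given in their proof has the ratio $s/m$ inverted.

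**Ties** The training loss printed in their Proposition 2 charges nothing for a tie, unlike the expression used in its proof. Let $\mathcal R_0^{\rm Amb}$ be the corresponding risk, in which $\pi^h_{ij}$ is replaced by the indicator of $h_i<h_j$.

Read literally with this risk, the theorem is false. In the example, a constant $h$ has $\mathcal R_0^{\rm Amb}(h)=0$, so its excess training risk is not positive. Yet the printed target losses correspond to $p=1/2$, so both excess target risks are positive.

Tied scores are the only obstacle. If $h$ almost surely has no ties, then $\mathcal R_0^{\rm Amb}(h)=\mathcal R^{\rm Amb}(h)$, while $\mathcal R_0^{\rm Amb}(\eta^{\rm Amb})\le\mathcal R^{\rm Amb}(\eta^{\rm Amb})$ always holds. Theorem 1 with split ties thus gives even the literal statement for every such $h$. With the risks used in the original proofs, Theorem 1 covers every $h$.

**Related Work** The theorem, its hypotheses and the decomposition over pairs are due to Bordes et al. (2010), and we know of no other published proof of it. Their argument runs through Equations 3 to 15 of their paper. It comprises three optimality statements (Lemma 1 and Proposition 2), three excess-risk formulas, and an identification of the indicators of disagreement with the different optimal rankings.

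Excess-risk formulas of this kind are standard. Clémençon et al. (2008, Example 1) give one for bipartite ranking. Dembczyński et al. (2012, Lemma 3.1) give a short derivation for multilabel ranking with split ties. Their derivation can be adapted to shorten the original proof, but that route still computes a pairwise minimum for each risk before comparing the results. Our proof omits this stage. With a common reference, Equations 2 and 3 contain the same factor $d_{ij}$ from the start, and the only optimality fact required is the left half of Equation 4.

The individual ingredients are not new. The cancellation of $Z_iZ_j$ appears in both Bordes et al. and Dembczyński et al. Charoenphakdee et al. (2019) use the fact that the losses of the two orders of a pair sum to a constant in their study of corrupted labels. Comparing an ordering with the sorted one by exchanges is the classical idea behind the rearrangement inequality (Hardy et al., 1934, Chapter X). Finally, Menon et al. (2016, Section 5) prove a related linear transfer bound for bipartite ranking under label noise, by comparing differences of clean and corrupted class probabilities.

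## 4. Conclusion

When the training and target risks are measured from the same ranking, coherence compares them term by term. One two-sided inequality then shows both that this ranking is optimal for the target task and that near-optimality transfers. This proves the theorem for both target tasks, with the optimal constant.

## References

Bordes, A., Usunier, N., and Weston, J. Label Ranking under Ambiguous Supervision for Learning Semantic Correspondences. In *Proc. of the 27th Intl Conf. on Mach. Learn.*, 2010. Extended version with proofs.

Charoenphakdee, N., Lee, J., and Sugiyama, M. On Symmetric Losses for Learning from Corrupted Labels. In *Proc. of the 36th Intl Conf. on Mach. Learn.*, 2019. arXiv:1901.09314.

Clémençon, S., Lugosi, G., and Vayatis, N. Ranking and Empirical Minimization of U-statistics. *Annals of Statistics*, 36(2), 2008. arXiv:math/0603123.

Dembczyński, K., Kotłowski, W., and Hüllermeier, E. Consistent Multilabel Ranking through Univariate Loss Minimization. In *Proc. of the 29th Intl Conf. on Mach. Learn.*, 2012. arXiv:1206.6401.

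Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 1934.

Menon, A. K., van Rooyen, B., and Natarajan, N. Learning from Binary Labels with Instance-Dependent Corruption. arXiv:1605.00751, 2016.
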